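# Optimal Prefix Free Codes from Sorted Runs in $\Theta(r\lg\lg(4n/r))$ Algebraic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an optimal binary prefix free code costs once the sorting of its $n$ weights is taken out of the problem. If the weights are accessed through `rank`, `select` and `partialSum` queries, then $\Theta(\alpha)$ queries are necessary and sufficient in the worst case over instances of alternation at most $\alpha$. The previous bound was $O(\alpha(1+\lg\frac n\alpha))$. If the weights are given as a sorted list of $r$ distinct values with multiplicities, we compute the code in time $O(r+\alpha\lg\lg\frac{4n}\alpha)\subseteq O(r\lg\lg\frac{4n}r)$, with unit cost arithmetic on weights and on $O(\lg n)$-bit integers. This improves the bound $O(r(1+\lg\frac nr))$ of Moffat and Turpin (1998), and is optimal in the algebraic model for all $n$, $r$ and $\alpha$. When the binary exponents of the weights are also given, the tight bound becomes $\Theta(r+\alpha\lg\min\{2\alpha,\lg\frac{4n}\alpha\})$, which is within $O(r\lg 2r)$ however large $n$ is. All bounds concern deterministic algorithms.

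**Keywords:** Alternation, Finger Tree, Huffman, Optimal Prefix Free Codes, Run-Length Encoding, van Leeuwen.

## 1 Introduction

For $n\ge2$ positive weights $w_1\le\dots\le w_n$, an *optimal prefix free code* [7] is a set of $n$ binary strings, none a prefix of another, whose lengths $L_1,\dots,L_n$ minimize $\sum_i L_iw_i$. We write $\mathrm{OPT}$ for this minimum. Since the strings are easily derived from their lengths, computing a code means computing the lengths. Listed in the order of the weights and run-length encoded, they can take far less than $n$ words, so the code can sometimes be computed in far less than $n$ steps.

### 1.1 Previous works

Huffman's algorithm [7] takes time $O(n\lg n)$, and van Leeuwen's [10] takes time $O(n)$ on sorted weights. Three later results exploit the structure of the instance.

- Moffat and Turpin [11] take as input *sorted runs*: the $r$ distinct values in increasing order, each with its multiplicity. Their algorithm takes time $O(r(1+\lg\frac nr))$. We know of no later improvement.
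- Belal and Elmasry [2] evaluate only some internal nodes of the code tree, which pays off when the code has few distinct lengths.
- Barbay [1] introduced the *alternation* $\alpha$, the number of times that van Leeuwen's algorithm switches from external to internal nodes. His `GDM` algorithm makes $O(\alpha(1+\lg\frac n\alpha))$ queries to the multiset of weights. With a deferred data structure [8] answering them, it handles unsorted weights in time $O(n(1+\lg\alpha))$.

| Year | Reference | Input | Cost |
|---|---|---|---|
| 1952 | Huffman [7] | unsorted | $O(n\lg n)$ time |
| 1976 | van Leeuwen [10] | sorted | $O(n)$ time |
| 1998 | Moffat and Turpin [11] | sorted runs | $O(r(1+\lg\frac nr))$ time |
| 2016 | Barbay [1] | queries | $O(\alpha(1+\lg\frac n\alpha))$ queries |
| | Theorem 1 | queries | $\Theta(\alpha)$ queries |
| | Theorem 2(a) | sorted runs | $\Theta(r+\alpha\lg\lg\frac{4n}\alpha)$ time |
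| | Theorem 2(b) | sorted runs, exponents | $\Theta(r+\alpha\lg\min\{2\alpha,\lg\frac{4n}\alpha\})$ time |

*Table 1. Some results on the computation of optimal prefix free codes.*

### 1.2 Contributions

The logarithmic factors in [1] and [11] have the same origin: both algorithms do some work each time a group of nodes is halved by pairing. On unsorted input, the cost of partial sorting hides this work. *Is it necessary?* We show that it can be removed from the number of queries and reduced exponentially in the running time, and that it cannot be reduced further.

We use three queries:

- `rank`$(x)$ returns the number of weights smaller than $x$ and the number equal to $x$;
- `select`$(i)$ returns $w_i$;
- `partialSum`$(i)$ returns $w_1+\dots+w_i$.

Time is measured in the *algebraic model*. The four arithmetic operations and comparisons on reals take unit time. So do the usual operations on words of $O(\lg n)$ bits, including shifts and the most significant bit. A word can be converted into a real, but reals influence words only through comparisons.

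On sorted runs, the output gives for each value the lengths assigned to its copies, and how many copies receive each length. The *exponent* of a weight $w$ is $\lfloor\lg w\rfloor$. When exponents are given, as for floating point numbers, we assume that they fit in a word.

**Theorem 1.** *Given query access to $n$ weights of alternation $\alpha$, a deterministic algorithm computes an optimal prefix free code with $O(\alpha)$ queries and $O(\alpha\lg\lg\frac{4n}\alpha)$ further time. For every $\alpha\in[1..n-1]$, every deterministic algorithm makes at least $\lfloor(\alpha-1)/4\rfloor$ queries on some instance of size $n$ and alternation at most $\alpha$.*

**Theorem 2.** *Let $1\le\alpha\le r\le n$. Consider instances of size $n$ and alternation at most $\alpha$, given as $r$ sorted runs. In the algebraic model, the deterministic worst case complexity of computing an optimal prefix free code for them is*

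*(a) $\Theta(r+\alpha\lg\lg\frac{4n}\alpha)$;*

*(b) $\Theta(r+\alpha\lg\min\{2\alpha,\lg\frac{4n}\alpha\})$ if the exponents of the weights are given.*

*The algorithm need not know $\alpha$. Over all instances of size $n$ with $r$ runs, the bounds are $\Theta(r\lg\lg\frac{4n}r)$ and $\Theta(r\lg\min\{2r,\lg\frac{4n}r\})$.*

*Proof of both theorems.* Lemma 8 gives the upper bounds, and Lemma 9 the lower bound on queries. Writing the output for sorted runs takes time $\Omega(r)$. This settles the lower bounds of Theorem 2 when $\alpha<9$ and, by inequality (1) below, when $n<8r$. Lemmas 10 and 12 cover the other cases. The last sentence is the case $\alpha=r$, by Lemma 5. ∎

Part (b) shows that the doubly logarithmic factor is not just the price of computing logarithms. As soon as $r\ge\lg\frac nr$, free exponents do not change the worst case complexity.

Section 2 presents the algorithm, Section 3 proves the upper and lower bounds, and Section 4 discusses related work and consequences.

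## 2 Solution

We represent van Leeuwen's queue by a step function (Section 2.1), store this function in finger trees (Section 2.2), and update it a constant number of times per alternation (Section 2.3).

### 2.1 General Intuition

Van Leeuwen's algorithm *extracts* the $2n-1$ nodes of a Huffman tree in nondecreasing order of weight. Each extraction takes the lighter of the next external node and the head of a queue of internal nodes. Ties go to the external node. After extraction number $2j$, the parent of the last two extracted nodes joins the back of the queue. After an odd number of extractions, the last extracted node is *pending*.

**Definition 1 ([1]).** The *signature* of an instance is the word $E^{c_1}I^{t_1}\cdots E^{c_\alpha}I^{t_\alpha}$, with all $c_i,t_i\ge1$, that records whether each extracted node is external or internal. The number $\alpha$ is the *alternation*.

Suppose that $m\ge1$ nodes have been extracted, $e$ of them external, and let $q=e-m/2$. The queue holds $\lfloor q\rfloor$ nodes, and a node is pending exactly when $q$ is not an integer. In particular $q\ge\frac12$. Divide $[0,q)$ into the unit intervals $[j-1,j)$, followed by an interval of width $\frac12$ if a node is pending. We call these intervals *cells*.

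**Definition 2.** A *profile* of this state is a positive function $\varphi$ on $[0,q)$, given as a finite sequence of constant *steps*, such that

- **(P1)** each cell is a union of steps, and the area under $\varphi$ in the $j$-th cell is the weight of the $j$-th node of the queue (or of the pending node, for the half cell);
- **(P2)** $\varphi$ is nondecreasing and $\max\varphi\le2\min\varphi$.

Both kinds of extraction preserve (P1) when performed as follows.

- For an external node of weight $x$, append a step of width $\frac12$ and height $2x$.
- For an internal node, *move* the first cell: remove it, halve its widths, double its heights, and append it.

In both cases we append a half unit whose area is the extracted weight. This half unit either becomes the pending node or completes the cell of its parent.

**Example 1.** A queue $4,4,4,6,6$ has a profile of height $4$ on $[0,3)$ and $6$ on $[3,5)$. After five internal extractions, the height is $8$ on $[0,\frac32)$ and $12$ on $[\frac32,\frac52)$. The cells have areas $8$, $10$ and $6$: two nodes and a pending one. A list of runs needs a new entry for the value $10$, whereas the profile has only been rescaled.

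Thus parities need no attention while only internal nodes are extracted. To describe a whole block of such extractions, extend $\varphi$ to a function $\Phi$ on $[0,2q)$ by the rule
$$\Phi(q+z/2)=2\Phi(z).$$
For $d\ge0$, *round $d$* is the interval $[2q(1-2^{-d}),\,2q(1-2^{-d-1}))$. On it, $\Phi$ is a copy of $\varphi$ with widths divided and heights multiplied by $2^d$.

**Lemma 1.** *Let $\varphi$ be a profile of width $q\ge1$.*

1. *If the next $t$ extractions are internal, then $t\le2q-1$, and $\Phi$ on $[t,q+t/2)$, shifted to the origin, is a profile of the resulting state. If $t\ge1$, its last half unit is a union of steps whose area is the last weight extracted.*
2. *Let $x$ be the next external weight, let $y$ be the width of the set $\{\Phi<x\}$, and let $t_0=\min\{\lfloor y\rfloor,2q-1\}$. Exactly $t_0$ or $t_0+1$ internal nodes are extracted before $x$.*

*Proof.* By (P2), $\Phi$ is nondecreasing. By its definition, moving a prefix of width $\delta$ turns the window $[z,q+z/2)$ of $\Phi$ into the window $[z+\delta,q+(z+\delta)/2)$. Every such window satisfies (P2). After $t$ moves of one cell the width is $q-t/2$, which must be at least $\frac12$. This proves the first part.

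After $t$ internal extractions, the next one is internal exactly when $t\le2q-2$ and $\int_t^{t+1}\Phi<x$. This condition holds for $t<t_0$ and fails for $t>t_0$. ∎

To *flatten* a cell, or a half unit within a cell that is a union of steps, is to replace it by one step of the same width and area. Flattening preserves (P1) and (P2), and does not increase $\max\varphi$.

### 2.2 Profile Data Structure

We store a profile as a sequence of *pieces*. Each piece has an integer *level* $s\ge0$ and is of one of two kinds.

- A *plateau* is one step of width $2^{-s}$, stored with its area.
- A *slice* $(i,j,s)$ stands for the steps of width $2^{-s}$ and heights $2^sw_{i+1},\dots,2^sw_j$.

Moving a piece increments its level. With $O(1)$ queries we can find the area and largest height of a slice, count its steps below a given height, or cut it between two steps. If all weights of the slice are equal, these operations take constant time and need no query.

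**Lemma 2 (Hinze and Paterson [6]).** *A sequence whose elements carry values in a monoid can be stored in a finger tree with the following amortized costs. Access and updates at either end, and reading the product of all values, take constant time. Concatenation takes time logarithmic in the length of the shorter part. So does splitting at the first prefix whose product satisfies a given monotone predicate.*

**Lemma 3.** *A profile can be stored so that one can, in constant amortized time and with $O(1)$ queries, read $q$ and $\max\varphi$, append a slice, or perform any number of complete rounds. One can also*

- *find the width of the prefix $\{\varphi<z\}$ for a given $z$,*
- *flatten the first cell, or the last half unit if it is a union of steps, and return its area,*
- *move a prefix that ends between two steps.*

*Each of these three operations makes $O(1)$ queries, creates $O(1)$ pieces and takes amortized time $O(\lg(2+\pi))$, where $\pi$ is the number of pieces in the prefix or suffix concerned.*

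*Proof.* Keep an integer $g$ and two finger trees $F$ and $B$, whose concatenation is the profile. A piece with stored level $\sigma$ has true level $\sigma+g$ in $F$ and $\sigma+g+1$ in $B$. The monoid records total width, total area and largest height, computed from the stored levels. Performing $d$ complete rounds adds $d$ to $g$. New slices go to the end of $B$.

To move a prefix of $F$, split it off and concatenate it to $B$. To move a longer prefix, first move all of $F$, rename $B$ as $F$, let $B$ be empty and increment $g$. Then move the remainder.

The other two operations take $O(1)$ splits and concatenations. A flattened first cell is put at the start of $F$, and a flattened last half unit at the end of $B$. In each operation, only $O(1)$ slices have to be searched or cut. ∎

### 2.3 Algorithm "Appending-Rotating-Cleaning" (`ARC`)

The algorithm takes a parameter $A\in[1..n]$, which affects only its cost, and sets $K=1+\lceil\lg(n/A)\rceil$. After an *Initialization*, it repeats three phases and ends with a *Conclusion*. Iteration $i$ of the loop records the block lengths $c_i$ and $t_i$ of the signature.

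*Initialization.* Start with the profile formed by $w_1$ alone, with $e=1$, $q=\frac12$ and $g=0$.

*Appending.* If $q=\frac12$, append the next external weight. Flatten the first cell, and let $u$ be its area. Find by a `rank` query the remaining weights that are at most $u$, and append them as one slice, if there are any. If now $e=n$, record a last block of $2q-1$ internal nodes and go to the Conclusion.

*Rotating.* Let $x=w_{e+1}$.

1. Find by doubling search [5] the least $d\ge0$ such that $2^d\max\varphi\ge x$ or $2^d\ge2q$.
2. If $2^d\ge2q$, let $t_0=2q-1$. Otherwise find the width $y'$ of $\{\varphi<x/2^d\}$, and let $y=2q(1-2^{-d})+2^{-d}y'$ and $t_0=\min\{\lfloor y\rfloor,2q-1\}$.
3. Advance by $t_0$ extractions: perform the $\lfloor\lg\frac{2q}{2q-t_0}\rfloor$ complete rounds contained in $[0,t_0)$, then move the remaining prefix.
4. Flatten the last half unit.
5. If the width is now at least $1$, flatten the first cell, and move it if its area is smaller than $x$.

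*Cleaning.* This phase runs only if $g\ge K$. Scan the profile and flatten each cell that has a boundary between pieces in its interior, cutting slices at the ends of these cells. Store all the resulting pieces in a new tree $F$, with $B$ empty and $g=0$.

*Conclusion.* Let $i(m)$ and $e(m)$ count the letters $I$ and $E$ among the first $m$ letters of the signature. Let $m_0=2n-2$ and $m_{\ell+1}=2i(m_\ell)$. For each $\ell$, give a length greater than $\ell$ to exactly the $e(m_\ell)$ smallest weights.

**Lemma 4.** *`ARC` computes the signature in $\alpha$ iterations, and its Conclusion derives an optimal prefix free code from it in time $O(\alpha)$. At the start of each Rotating phase, $w_e<\max\varphi\le2w_e$.*

*Proof.* We show by induction that at the start of each Appending phase, $\varphi$ is a profile, the next extraction is external, and $\max\varphi\le2w_{e+1}$. This holds initially.

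Consider the Appending phase. If $q=\frac12$, appending a weight and flattening leaves a single step. Its height is the sum of the pending weight and the new $w_e$, so it lies in $(w_e,2w_e]$. If $q\ge1$, flattening preserves $\max\varphi\le2w_{e+1}$, and the slice appended next is not empty.

In both cases, $\min\varphi=u$ is the weight of the head of the queue. The rest of the block of external extractions therefore consists of the remaining weights that are at most $u$. Their steps have nondecreasing heights between $\max\varphi$ and $2u$, so (P2) holds afterwards. The bounds on $\max\varphi$ in the statement follow.

In the Rotating phase, rounds $0,\dots,d-1$ lie below $x$. If $2^d\ge2q$, they cover $[0,2q-1)$. Otherwise $\Phi$ reaches $x$ in round $d$. Either way $t_0$ is the number defined in Lemma 1, and $t_0\ge1$ because the first cell is flat with height $u<x$. By that lemma, steps 3 to 5 perform exactly the block of internal extractions.

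After step 4, $\max\varphi$ is at most twice the last weight extracted. This remains true after step 5, since the cell moved there is flat. Hence $\max\varphi\le2w_{e+1}$. Cleaning only flattens cells, so the induction is complete.

For the Conclusion, the nodes of depth greater than $\ell$ are the first $m_\ell$ nodes extracted. Indeed, this holds for $\ell=0$, and the children of the first $j$ internal nodes are the first $2j$ nodes. The lengths are therefore those of the Huffman tree.

The sequence $m_\ell$ decreases strictly to $0$, since $m-2i(m)=2q\ge1$ for $m\ge1$. It visits each block of $E$s at most once, because two visits would have the same successor. Within a block of $I$s, the value $e=e(m_\ell)$ is constant and $2e-m_\ell$ doubles at each step, so $O(1)$ word operations find the exit. One scan of the blocks from right to left thus suffices. ∎

## 3 Analysis

We relate the parameters in Section 3.1, bound the cost of `ARC` in Section 3.2, and prove the lower bounds in Section 3.3.

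### 3.1 Alternation and Runs

**Lemma 5.** *An instance with $r$ distinct values has alternation at most $r$.*

*Proof.* A node extracted between two equal external nodes has the same weight as they do. Ties go to external nodes, so it is external. Each value thus belongs to a single block of $E$s. ∎

For $1\le a\le b\le n$ we will use
$$a\lg\lg\tfrac{4n}a\;\le\;a\lg\lg\tfrac{4n}b+a\lg\tfrac ba\;\le\;a\lg\lg\tfrac{4n}b+b.\tag{1}$$
In particular, a bound $O(a\lg\lg\frac{4n}a)$ for alternation $a$ implies the bound $O(b\lg\lg\frac{4n}b)$ for alternation at most $b$.

### 3.2 Upper Bound

In Lemmas 6 and 7, `ARC` runs for $a\le A$ iterations and appends $O(A)$ slices in total. The Cleaning phases divide the execution into *epochs*. Let $N_p$ be the number of pieces present at the start of epoch $p$, plus the number $C_p$ of pieces created by its Appending and Rotating phases.

**Lemma 6.** *We have $\sum_pN_p\in O(A)$. All levels and widths can be stored in $O(1)$ words.*

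*Proof.* By Lemma 3, $\sum_pC_p\in O(A)$. Consider an epoch $p$ that ends with a Cleaning, and let $q_p$ be the width at its start.

While $g=0$, the tree $F$ covers the part of the initial profile that has not yet been moved. So $g$ becomes positive only when a width of at least $q_p$ has been moved. The epoch therefore contains at least $q_p$ internal extractions, and $\sum_pq_p\le n$ over these epochs.

Just before the Cleaning, call a piece *old* if it was present at the start of the epoch or was obtained from such a piece by cuts. Old pieces have kept their stored levels, and $g\ge K$. Their total width is thus at most $q_p2^{-K}$. There are at most $C_p$ other pieces.

After the Cleaning, each piece is a union of cells and has width at least $\frac12$. Each former piece overlaps at most three of the resulting pieces. Hence at most $3C_p$ resulting pieces overlap a piece that was not old, and at most $2q_p2^{-K}$ overlap only old pieces. The next epoch starts with at most
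$$3C_p+2q_p2^{-K}$$
pieces. The first epoch starts with one piece, and $2^K\ge n/A$. Summing proves the first claim.

A piece of width at least $\frac12$ has level at most $\lg2n$, so this bounds all levels at the start of an epoch. One iteration increases $g$ by $O(\lg n)$, so $g\le K+O(\lg n)\in O(\lg n)$. All true and stored levels are therefore $O(\lg n)$ in absolute value, and all widths are dyadic numbers of $O(\lg n)$ bits. ∎

**Lemma 7.** *These $a$ iterations make $O(A)$ queries and take time $O(A+a\lg\lg\frac{4n}a)$. If the exponents of the weights are given, they can also be made to take time $O(A+a\lg\min\{2a,\lg\frac{4n}a\})$.*

*Proof.* Appending slices and Cleaning take $O(A)$ time and queries, by Lemma 6. Each iteration makes $O(1)$ other queries. It remains to bound the doubling searches and the $O(a)$ calls to the three nonconstant operations of Lemma 3.

*Doubling searches.* Suppose that iteration $i$ finds $d\ge1$. Then $2^{d-1}<2q$ and $t_i\ge\lfloor q\rfloor\ge q/2$, so $d\le3+\lg t_i$. The search thus takes time $O(\lg(5+\lg t_i))$. Since $\sum_it_i<n$, concavity bounds the total by $O(a\lg\lg\frac{4n}a)$.

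*Operations on the profile.* Say that a piece is *touched* in an iteration if it is cut, is flattened, or has its level increased. Every prefix or suffix concerned by an operation consists of touched pieces, up to $O(1)$ exceptions. This is clear for moving and flattening.

The search in step 2 concerns a prefix contained in $[0,\min\{y,q\})$. If $t_0=2q-1$, then $t_0\ge q$ and all pieces are moved. Otherwise this prefix lies in $[0,t_0+1)$. Its part in $[0,t_0)$ is moved in step 3, and the rest is flattened in step 5.

Before the last iteration of an epoch we have $g<K$, so the true level of a piece exceeds its stored level by at most $K$. A piece is therefore touched in at most $K+2$ iterations of its epoch. By Lemma 6, the sizes $\pi$ of all operations sum to $O(KA)$. By concavity their total time is
$$O\!\left(a\lg\left(2+\tfrac{KA}a\right)\right)\subseteq O(A+a\lg K),$$
and $K\le\lg\frac{4n}A\le\lg\frac{4n}a$. This proves the first bound.

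*Given exponents.* By Lemma 4, the exponents of $w_e$ and $w_{e+1}$, together with $q$, determine $d$ up to an additive constant. The doubling search is then replaced by $O(1)$ comparisons. The profile never has more than $O(A)$ pieces, so the operations on it also take total time $O(a\lg2A)\subseteq O(A+a\lg2a)$. ∎

**Lemma 8.** *The upper bounds of Theorems 1 and 2 hold.*

*Proof.* With query access, run `ARC` with $A=\min\{2^j,n\}$ for $j=0,1,2,\dots$, and abandon each run that has not finished after $A$ iterations. A run appends $O(A)$ slices, and the last run has $A<2\alpha$. By Lemma 7, the total number of queries is $O(\alpha)$. The total time is
$$O\Big(\sum_{j\ge0}\tfrac\alpha{2^j}\lg\big(j+\lg\tfrac{4n}\alpha\big)\Big)=O\big(\alpha\lg\lg\tfrac{4n}\alpha\big).$$

On sorted runs, run `ARC` once with $A=r$, which is at least $\alpha$ by Lemma 5. In the Appending phase, scan the input instead of calling `rank`, and append one slice for each run. A run is divided only by the Initialization or by the case $q=\frac12$, so $O(r)$ slices are appended.

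Every slice now consists of equal weights, so operations within slices take constant time without queries. Lemma 7 gives both bounds. A final merge with the input distributes the lengths among the runs in time $O(r)$. ∎

### 3.3 Lower Bounds

We use three elementary facts.

**Concavity.** $\mathrm{OPT}$ is a minimum of linear forms in the weights, so it is concave. If one code is optimal for two weight vectors, then $\mathrm{OPT}$ is affine on the segment between them.

**Separation.** Suppose that the total weight $\tau$ of $W_0$ is smaller than every weight of $W_1$. Huffman's algorithm then merges $W_0$ completely first, so
$$\mathrm{OPT}(W_0\cup W_1)=\mathrm{OPT}(W_0)+\mathrm{OPT}(\{\tau\}\cup W_1).$$

**Padding.** Let $\alpha\le r$. Consider a *core* instance with $r_0\le\alpha-1$ distinct values, size $n_0\in[2..n-r]$ and total weight in $[1,\Gamma)$. Add a fixed multiset of $n-n_0$ weights with $r-r_0$ distinct values in $[\Gamma,\Gamma+1]$. The added weights are extracted in a single block, after the whole core. The result has size $n$, has $r$ distinct values, and has alternation at most $\alpha$ by Lemma 5.

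**Lemma 9.** *For $\alpha\in[1..n-1]$, every deterministic algorithm makes at least $G=\lfloor(\alpha-1)/4\rfloor$ queries on some instance of size $n$ and alternation at most $\alpha$.*

*Proof.* Take $n-4G$ weights equal to $1/n$ and, for each $i\in[1..G]$, the group $100^i\cdot(4,5,6,7)$. The alternation is at most $4G+1\le\alpha$.

Replacing group $i$ by $100^i\cdot(2,4,6,10)$ preserves its size and sum. It can only change the answer to a query whose argument is one of the four ranks of the group, or a value in $100^i\cdot[2,10]$. With fewer than $G$ queries, some group can be replaced without changing any answer.

Move this group $(z_1,z_2,z_3,z_4)$ along the segment between its two versions, in units of $100^i$. Let $\tau<1$ be the total of the lighter weights in the same units. By separation, $\mathrm{OPT}$ is a constant plus
$$\mathrm{OPT}(\tau,z_1,z_2,z_3,z_4)=(\tau+z_1)+2(\tau+22)+\min\{0,\ \tau+z_1+z_2-z_4\}.$$
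The quantity $\tau+z_1+z_2-z_4$ changes sign along the segment, so $\mathrm{OPT}$ is not affine there. No code is optimal for both instances, and the algorithm fails on one of them. ∎

Once the multiplicities are fixed, and the exponents too if they are given, an algorithm in the algebraic model unfolds into an algebraic computation tree whose leaves are labelled by codes. The first time bound counts these leaves.

**Lemma 10.** *Let $9\le\alpha\le r\le n/8$. Every deterministic algorithm makes $\Omega(\alpha\lg\lg\frac{4n}\alpha)$ comparisons on some instance of size $n$ and alternation at most $\alpha$ given as $r$ sorted runs.*

*Proof.* Let $G=\lfloor(\alpha-1)/2\rfloor$ and $M=\lfloor\lg(n/\alpha)\rfloor\ge3$. The core has $G$ groups. In units of $2^{(M+4)i}$, group $i$ consists of $2^M$ weights equal to $1$ and one weight $y_i=\frac32\cdot2^{d_i}$, where $d_i\in[0..M-1]$. The core has $2G$ values and size $G(2^M+1)\le n-r$, so we can pad it. This gives $M^G$ instances with the same multiplicities.

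In the units of group $i$, the earlier groups have total weight $\tau_i<\frac14$. By separation, $\mathrm{OPT}$ is a sum of concave terms, one for the padding and one for each group. The term of group $i$ is the optimum for this group together with $\tau_i$ (which is absent for $i=1$).

Run Huffman's algorithm on this term, for any $y_i$ near $\frac32\cdot2^d$.

1. It merges $\tau_i$ with a weight $1$.
2. It builds $2^{M-d-1}$ trees, each containing $2^{d+1}$ of the weights $1$.
3. It merges $y_i$ with one of these trees.
4. The remaining weights lie in $[2^{d+1},2^{d+2})$, and their number is a power of two, so it combines them into a complete tree.

Thus $y_i$ has depth $M-d$, and this is the slope of the term as a function of $y_i$.

Take two different instances, and let $i$ be the first group in which they differ. On the segment between them $\tau_i$ is constant, and the term of group $i$ has different slopes at the two ends. A sum of concave functions is affine only if every summand is. Hence no code is optimal for both instances. The tree has at least $M^G$ leaves, and some path contains at least $G\log_3M$ comparisons. ∎

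These instances are told apart by their exponents, so Theorem 2(b) needs another argument. We first build an instance whose optimal codes cut a given sorted list at every possible place.

**Lemma 11.** *Let $p\ge2$ and $Z=(z_1,\dots,z_p)$ with $1\le z_1\le\dots\le z_p<2$. There is a multiset $Y$ of at most $3p$ weights, all at least $1$, with the following property. For every $j\in[1..p-1]$, some optimal code for $Z\cup Y$ gives a common length to $z_{j+1},\dots,z_p$, and gives that length plus one to $z_1,\dots,z_j$.*

*Proof.* We use induction on $p$. For $p=2$, take $Y=\{z_2\}$ and merge $z_1$ with this copy first.

Let $p\ge3$. Insert a copy of $z_i$ just after $z_i$ for each $i\equiv2\pmod3$. If the resulting list has odd length, append one more copy of $z_p$. The list now has length $2p'$, where $p'=\lceil2p/3\rceil$ satisfies $2\le p'\le4p/5$.

Let $Z'$ be the list of the sums of its consecutive pairs. It is sorted and lies in $[2,4)$. The induction hypothesis, scaled by $2$, gives a multiset $Y'$ for $Z'$ with all weights at least $2$. Let $Y$ consist of $Y'$ and the copies, so that $|Y|\le3p'+2p'-p\le3p$.

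On $Z\cup Y$, Huffman's algorithm starts by forming exactly the pairs of $Z'$. Expanding these pairs in any optimal tree for $Z'\cup Y'$ therefore gives an optimal tree for $Z\cup Y$.

The positions $4k+1,\dots,4k+4$ of the list hold $z_{3k+1}$, $z_{3k+2}$, the copy of $z_{3k+2}$, and $z_{3k+3}$, as far as these exist. Given $j$, choose $j'$ as follows.

- If $j=3k$, let $j'=2k$.
- If $j=3k+2$, let $j'=2k+1$.
- If $j=3k+1$, exchange $z_{3k+2}$ with its copy and let $j'=2k+1$.

In each case, the entries of $Z$ in the first $j'$ pairs are exactly $z_1,\dots,z_j$, and $j'\in[1..p'-1]$. Expanding the tree that the induction hypothesis gives for $j'$ yields the required code. ∎

We also use Ben-Or's theorem [4]: an algebraic computation tree that decides membership in a subset of $\mathbb R^p$ with $N$ connected components has depth at least $c\lg N-c'p$, for absolute constants $c,c'>0$.

**Lemma 12.** *Let $9\le\alpha\le r\le n/8$. Even when the exponents are given, every deterministic algorithm in the algebraic model takes time $\Omega(\alpha\lg\min\{2\alpha,\lg\frac{4n}\alpha\})$ on some instance of size $n$ and alternation at most $\alpha$ given as $r$ sorted runs.*

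*Proof.* Let $p_0=\lfloor(\alpha-1)/4\rfloor$ and $\kappa=\min\{p_0,\lfloor\lg(n/\alpha)\rfloor\}\ge2$. Let $p$ be the largest multiple of $\kappa$ not exceeding $p_0$, so that $p\ge p_0/2$. Fix $1<b_1<\dots<b_p<2$, and let $Y$ be given by Lemma 11 for $b=(b_1,\dots,b_p)$.

*The instances.* Divide the indices $[1..p]$ into $\kappa$ groups of equal size, and let $s_i\in[1..\kappa]$ be the group of $i$. Call $x\in(1,2)^p$ *admissible* if it increases strictly within each group and satisfies
$$\sum_ix_i=\sum_ib_i\qquad\text{and}\qquad\sum_ix_i^2=\sum_ib_i^2 .$$
For admissible $x$, the core consists of $Y$ and, for each $i$, of $2^{s_i}$ copies of $x_i/2^{s_i}$. It has at most $4p\le\alpha-1$ values and size at most $p(2^\kappa+3)\le n-r$. Pad it, and call the result $W(x)$. The order of the runs of $W(x)$, their multiplicities and their exponents do not depend on $x$.

For $s=\kappa,\dots,1$ in turn, the lightest nodes in Huffman's algorithm are $2^s$ copies of $x_i/2^s$ for each $i$ with $s_i\ge s$. The algorithm can pair equal copies together, so each run collapses into one node of weight $x_i$. The total weight of the core is constant, so separation gives
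$$\mathrm{OPT}(W(x))=\sum_is_ix_i+\mathrm{OPT}(x\cup Y)+\text{constant}.\tag{2}$$

*A test for permutations.* We claim that an admissible $x$ is a permutation of $b$ if and only if $\mathrm{OPT}(x\cup Y)\ge\mathrm{OPT}(b\cup Y)$. Permutations clearly satisfy the inequality.

Conversely, assume the inequality. Let $\bar x$ be $x$ in sorted order, and let $\Delta_j=\sum_{i\le j}(\bar x_i-b_i)$, so that $\Delta_p=0$. Apply to $\bar x\cup Y$ the code that Lemma 11 gives for $j$. Its cost is $\mathrm{OPT}(b\cup Y)+\Delta_j$, and so $\Delta_j\ge0$ for every $j\in[1..p-1]$. Summation by parts gives
$$0=\sum_i(\bar x_i^2-b_i^2)=-\sum_{j<p}\Delta_j\big((\bar x_{j+1}+b_{j+1})-(\bar x_j+b_j)\big).$$
Each $\Delta_j$ is multiplied by a positive number, so all $\Delta_j$ vanish and $\bar x=b$.

*The reduction.* Let $T$ be the worst case time of the algorithm on the instances $W(x)$. Given $x\in\mathbb R^p$, check that it is admissible and run the algorithm on $W(x)$. The cost of the returned code is an affine function of $x$ determined by the leaf reached. Evaluate it, and use (2) to perform the test.

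This is a computation tree of depth $T+O(p)$. It accepts exactly the permutations of $b$ that increase within each group. They form a set of
$$\frac{p!}{((p/\kappa)!)^\kappa}\ \ge\ \left(\frac\kappa3\right)^p$$
isolated points. By Ben-Or's theorem, $T\ge cp\lg\kappa-O(p)$. Writing the output gives $T\in\Omega(r)\subseteq\Omega(p)$, and together these yield $T\in\Omega(p\lg\kappa)$. The lemma follows since $p\in\Omega(\alpha)$ and $\kappa\in\Omega(\min\{2\alpha,\lg\frac{4n}\alpha\})$. ∎

## 4 Discussion

### 4.1 Relation to previous work on optimal prefix free codes

Pairing a whole run at once is the idea of Moffat and Turpin [11]. Postponing the evaluation of internal nodes appears in the algorithm of Belal and Elmasry [2], and in the pure and mixed nodes of `GDM` [1]. What `ARC` adds is that a node may straddle many pieces without being evaluated. A round then becomes a change of scale, and only $O(1)$ nodes per alternation need to be evaluated outside the Cleaning phases.

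The widths of our steps are terms of Kraft sums, like the widths of the coins of Larmore and Hirschberg [9]. Building on that view, Seddighin and Seddighin process the weights in batches of bounded ratio in their parallel algorithm [12]. In their dynamic algorithm [13], they describe prefix sums of package-merge lists piece by piece. Our epochs and pieces resemble these devices, though the problems and bounds differ.

The closest predecessor of Lemma 12 is the $\Omega(n\lg n)$ bound of Belal and Elmasry [3] for verifying the optimality of a code on unsorted weights. In Lemma 12 the input is sorted, and the multiplicities are what hide an unsorted list inside it.

### 4.2 Applicability to other representations of the weights

Theorem 1 applies to any structure that supports the three queries. With the deferred data structure of [1, 8], it gives time $O(n(1+\lg\alpha))$ on unsorted weights, the same bound as `GDM`.

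A balanced search tree storing subtree sizes and sums supports queries, insertions and deletions in time $O(\lg n)$. After any sequence of updates, the lengths of an optimal code can therefore be recomputed in time $O(\alpha\lg n)$, where $\alpha$ is the current alternation.

### 4.3 Potential Practical Impact

The gain is largest when $n$ is much larger than $r$. Consider blocks of $N$ letters from a memoryless source over a fixed alphabet. Then $n$ is exponential in $N$, while the number $R$ of letter compositions is polynomial in $N$ and bounds $r$. The bound of [11] is $O(RN)$ operations. Ours is $O(R\lg N)$, including the sorting of the compositions by probability.

Both counts charge unit cost for arithmetic on $O(N)$-bit multiplicities. We have not implemented `ARC`, and for moderate values of $n/r$ the constant factors of finger trees may outweigh the gain.

### 4.4 Perspectives

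Our time lower bounds are algebraic. They leave open whether bit operations on integer weights allow time $O(r)$ on sorted runs. They also do not decide whether the time in Theorem 1 can be lowered when each query costs one unit.

It would be interesting to know whether profiles give similar savings for codes of bounded length, where the same weights enter every round of the package-merge algorithm [9].

## References

1. J. Barbay. Optimal prefix free codes with partial sorting. arXiv:1602.00023, 2016.
2. A. Belal and A. Elmasry. Optimal prefix codes with fewer distinct codeword lengths are faster to construct. arXiv:cs/0509015. Preliminary version in *STACS*, 2006.
3. A. Belal and A. Elmasry. Verification of minimum-redundancy prefix codes. *IEEE Transactions on Information Theory*, 52(4), 2006.
4. M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, pages 80–86, 1983.
5. J. L. Bentley and A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.
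6. R. Hinze and R. Paterson. Finger trees: a simple general-purpose data structure. *Journal of Functional Programming*, 16(2):197–217, 2006.
7. D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proceedings of the IRE*, 40(9):1098–1101, 1952.
8. R. M. Karp, R. Motwani and P. Raghavan. Deferred data structuring. *SIAM Journal on Computing*, 17(5):883–902, 1988.
9. L. L. Larmore and D. S. Hirschberg. A fast algorithm for optimal length-limited Huffman codes. *Journal of the ACM*, 37(3):464–473, 1990.
10. J. van Leeuwen. On the construction of Huffman trees. In *ICALP*, pages 382–410, 1976.
11. A. Moffat and A. Turpin. Efficient construction of minimum-redundancy codes for large alphabets. *IEEE Transactions on Information Theory*, 44(4):1650–1657, 1998.
12. M. Seddighin and S. Seddighin. Massively parallel algorithms for Huffman coding. arXiv:2610.09157, 2026.
13. M. Seddighin and S. Seddighin. Fully dynamic Huffman coding in truly sublinear time. arXiv:2612.34503, 2026.
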